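# Cumulative Deviation from a Boundary Turnpike in Constrained LQ Optimal Control: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time LQ problems with a closed convex constraint set, we ask whether the sum of the distances from the optimal pair to a possibly boundary turnpike stays bounded as the horizon $N$ grows. We assume stabilizability, detectability, Slater's condition, and an initial state interior to the set of states that admit a bounded admissible pair. The sum is then bounded in state dimension $n=1$ and is $o\big((\log N)^{(n-1)/(n+1)}\big)$ for $n\ge2$. Examples with mixed state-control constraints show that this bound cannot be improved for any $n\ge2$.

## I. Introduction

An optimal control problem has the turnpike property when its long-horizon solutions spend nearly all of their time near one steady state. The notion comes from economic growth theory [2] and is surveyed in [3], [4]. In its strongest common form, the distance to the steady state decays exponentially away from both ends of the horizon. Such estimates follow from strict dissipativity and a bound on an auxiliary value function [5]. Recent versions without inequality constraints are given in [6], [7].

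For linear quadratic (LQ) problems, Grüne and Guglielmi [8] related turnpike and dissipativity to stabilizability and detectability. Less is known when the reference lies on the boundary of the constraint set. Esteve et al. [9] allow this for control constraints in continuous time, without an exponential rate. Gugat [10] obtains algebraic decay on interior time intervals for constrained problems under an abstract controllability hypothesis. Closest to our work, Li and Guglielmi [1] treat general convex constraints in discrete time. They prove the measure turnpike property by bounding the sum of the *squared* distances to the reference.

We ask about the sum $D_N$ of the distances themselves. This quantity controls the error made when the total of a Lipschitz output, such as the consumption of a resource, is replaced by $N$ times its steady value. An exponential turnpike makes $D_N$ bounded, whereas the estimate in [1] gives $D_N=O(\sqrt N)$. We have not found the question treated for boundary references.

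The answer depends on the state dimension $n$. Assume stabilizability, detectability, Slater's condition and interior initial states (Assumption 1). We prove that
$$D_N\le\sum_{0\le k\le\log_2N}\omega_k\quad\text{for some }\omega_k\ge0\text{ with }\sum_k\omega_k^{(n+1)/2}<\infty .$$
Conversely, for $n\ge2$ every such growth is reached by a problem satisfying these hypotheses. In the examples the dynamics and cost are fixed, and only a compact convex set of mixed constraints varies. Thus $D_N$ is always bounded exactly when $n=1$, and otherwise the critical power of $\log N$ is $(n-1)/(n+1)$.

The upper bound combines classical support-price inequalities [2] with a volume estimate for nested convex sets of costates. The link between lengths and Hausdorff distances of sublevel sets is due to Bolte, Daniilidis, Ley and Mazet [11]. Their planar convex function violating the Kurdyka–Łojasiewicz inequality suggested our lower bound. Its gradient curves have finite length, however, so we need a different construction to obtain a non-summable optimal trajectory. Designing a convex problem around prescribed dynamics is in the spirit of Boldrin and Montrucchio [14].

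Section II fixes the setting. Section III recalls the dissipativity result of [1] and bounds the costates. Section IV proves the two main theorems and ends with two examples on the hypotheses.

## II. Mathematical setting

Write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $x^+=Ax+Bu$. Let $S\subset\mathbb R^{n+m}$ be closed and convex, and let $X$ be its projection onto the state space. We consider
$$\begin{aligned}&\text{minimize }\sum_{i=0}^{N-1}\ell(z(i))\quad\text{subject to } x(0)=x_0,\quad x(N)\in X,\\ &x(i+1)=Ax(i)+Bu(i),\quad z(i)\in S\quad(0\le i<N).\end{aligned}\tag{1}$$
The stage cost $\ell$ is $\|Cx\|^2+\|Ku\|^2$ plus an affine function, with $K$ invertible. The optimal pair $z_N^*(\cdot,x_0)$ is unique when it exists. It exists, for instance, if $S$ is compact and (1) is feasible.

A *steady state* is a point $z\in S$ with $x^+=x$. Let $X_b$ be the convex set of initial states of bounded infinite sequences $z(i)\in S$ that obey the dynamics.

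**Assumption 1.**

(a) $(A,B)$ is stabilizable and $(A,C)$ is detectable.

(b) The interior of $S$ contains a steady state $z_\circ=(x_\circ,u_\circ)$ (Slater's condition).

(c) The initial set $X_{\rm tp}$ is a compact subset of the interior of $X_b$.

Under (a) and (b), $\ell$ has a unique minimizer $z_e$ among steady states [1, Proposition 6]. It may lie on $\partial S$. The *cumulative deviation* is
$$D_N:=\sup_{x_0}\sum_{i=0}^{N-1}\|z_N^*(i,x_0)-z_e\|,$$
where $x_0$ ranges over the points of $X_{\rm tp}$ for which the optimal pair exists, and $\sup\emptyset=0$.

Let $\Omega_n$ be the set of nonnegative sequences $(\omega_k)_{k\ge0}$ with $\sum_k\omega_k^{(n+1)/2}<\infty$, and put
$$\Sigma_N(\omega):=\sum_{0\le k\le\log_2N}\omega_k .$$
We write $a\lesssim b$ if $a\le Mb$ for a constant $M$ independent of the horizon, the initial state and the time variables. We write $a\asymp b$ if also $b\lesssim a$.

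## III. Constrained optimal steady state and costates

In this section Assumption 1 holds. After translating and subtracting a constant, we may take $z_e=0$ and $\ell(0)=0$. Slater's condition gives the KKT conditions at $z_e$, so [1, Theorem 7] and its proof yield the following statement.

**Proposition 1 (Li–Guglielmi).** *There are $s>0$ and a quadratic polynomial $V$, bounded below on $\mathbb R^n$, such that*
$$L(z):=\ell(z)+V(x)-V(x^+)$$
*satisfies $L(z)\ge s\|z\|^2$ on $S$. Moreover, the quadratic part of $L$ is at least $s\|z\|^2$ on $\mathbb R^{n+m}$.*

The next proof adapts a convex-combination argument used in constrained model predictive control [13].

**Lemma 2.** *Every optimal pair $z(\cdot)$ with $x_0\in X_{\rm tp}$ satisfies $\|z(i)\|\lesssim1$. It has costates $\lambda(0),\dots,\lambda(N)$ with $\|\lambda(i)\|\lesssim1$ such that, for all $z\in S$ and $i<N$,*
$$\langle\nabla\ell(z(i)),z-z(i)\rangle\ge\langle\lambda(i),x-x(i)\rangle-\langle\lambda(i+1),x^+-x(i+1)\rangle.\tag{2}$$

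*Proof.* We first build a pair of bounded cost that lies well inside $S$ at a prescribed time $j$.

For a small $\delta\in(0,1)$, the points $(x_0-\delta x_\circ)/(1-\delta)$ with $x_0\in X_{\rm tp}$ lie in the convex hull of finitely many points of $X_b$. They are therefore initial states of uniformly bounded infinite admissible pairs $\hat z$.

Choose $F$ and $\rho\in(0,1)$ with $\|(A+BF)^k\|\lesssim\rho^k$. Choose $r>0$ such that $S$ contains the closed ball of radius $2r$ about $z_\circ$. For $(1+\rho)/2\le\gamma<1$, set
$$a(i)=(1-\delta)\gamma^i,\qquad\varphi(i)=\delta\max\{\gamma^i,\gamma^{|i-j|}\}.$$
Define $\chi(0)=0$ and
$$\chi(i+1)=(A+BF)\chi(i)+(a(i)-a(i+1))\hat x(i+1)+(\varphi(i)-\varphi(i+1))x_\circ .$$
Then
$$\tilde z(i)=a(i)\hat z(i)+\varphi(i)z_\circ+(\chi(i),F\chi(i))$$
obeys the dynamics and starts from $x_0$.

The forcing term in the recursion has norm $\lesssim(1-\gamma)\varphi(i)$, and $\varphi(l)\le\gamma^{l-i}\varphi(i)$ for $l\le i$. Hence $\|\chi(i)\|\lesssim(1-\gamma)\varphi(i)$, uniformly in $\gamma$ and $j$. Fix $\gamma$ so that $\|(\chi(i),F\chi(i))\|\le r\varphi(i)$. Since $a+\varphi\le1$ and $0\in S$, the ball of radius $r\varphi(i)$ about $\tilde z(i)$ lies in $S$. Also $\|\tilde z(i)\|\lesssim\varphi(i)$, so $\sum_i|\ell(\tilde z(i))|\lesssim1$.

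Now write the terminal constraint as $z(N)=(x(N),u(N))\in S$, where the extra control $u(N)$ carries no cost. The pair $\tilde z$ is strictly feasible. The convex multiplier rule therefore gives vectors $\lambda(i)$ and outer normals $\nu(i)$ to $S$ at $z(i)$ with $\nu(N)=(\lambda(N),0)$ and
$$\nabla\ell(z(i))+\nu(i)=\big(\lambda(i)-A^T\lambda(i+1),\,-B^T\lambda(i+1)\big),\quad i<N.\tag{3}$$
This implies (2).

Pair these identities with $\tilde z(i)-z(i)$ and sum. The costate terms telescope to zero, and convexity of $\ell$ gives
$$r\sum_{i\le N}\varphi(i)\|\nu(i)\|\le\sum_{i\le N}\langle\nu(i),z(i)-\tilde z(i)\rangle\le\sum_{i<N}\big(\ell(\tilde z(i))-\ell(z(i))\big).$$
By Proposition 1, $\sum_{i<N}\ell(z(i))\ge s\sum_{i<N}\|z(i)\|^2+\inf V-V(x_0)$. Consequently
$$r\delta\|\nu(j)\|+s\sum_{i<N}\|z(i)\|^2\lesssim1\qquad(0\le j\le N).$$
This bounds $z(i)$, $\nu(i)$ and $\lambda(N)$. Multiplying (3) by $[I\ \,F^T]$ shows that $\lambda(i)-(A+BF)^T\lambda(i+1)$ is bounded. Stability of $A+BF$ then bounds every $\lambda(i)$. ∎

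**Lemma 3.** *Let $c>0$, and suppose that $e(i)-e(i+1)\ge c|e(i)e(i+1)|$ for $0\le i<N$. Then*
$$-\frac1{c(N-i)}\le e(i)\le\frac1{ci}\qquad(0<i<N).$$

*Proof.* The sequence is nonincreasing. If $e(i)>0$, then $1/e(l+1)-1/e(l)\ge c$ for all $l<i$, which gives the upper bound. Apply this to $-e(N-i)$ for the lower bound. ∎

## IV. Main results

### A. The upper bound

The dimension enters through the next lemma. Passing to parallel bodies is a classical device in convex approximation, compare [12].

**Lemma 4.** *Let $\Gamma_0\supset\Gamma_1\supset\cdots$ be nonempty compact convex sets in $\mathbb R^n$. Let $d_k$ be the Hausdorff distance between $\Gamma_k$ and $\Gamma_{k+1}$. Then $(d_k)\in\Omega_n$.*

*Proof.* Rescale so that $\operatorname{diam}\Gamma_0\le1$, and let $\mathbb B$ be the unit ball. Suppose $d_k>0$. Take $a\in\Gamma_k$ at distance $d_k$ from $\Gamma_{k+1}$, and let $b$ be its projection onto $\Gamma_{k+1}$.

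The set $\Gamma_{k+1}+\mathbb B$ lies in the half-space $\{y:\langle y-b,a-b\rangle\le d_k\}$. The ball $a+\mathbb B$ protrudes from this half-space by a cap of height $d_k$. Hence
$$d_k^{(n+1)/2}\lesssim\operatorname{vol}(\Gamma_k+\mathbb B)-\operatorname{vol}(\Gamma_{k+1}+\mathbb B),$$
and the right side telescopes. ∎

**Theorem 5.** *Under Assumption 1 there is $\omega\in\Omega_n$ such that $D_N\le\Sigma_N(\omega)$ for all $N\ge1$.*

*Proof.* Keep the normalization of Section III.

*Step 1: arcs.* Put $E_0z=x$ and $E_1z=x^+$. For an optimal pair, set $p(i)=\lambda(i)+\nabla V(x(i))$. By Lemma 2 and Proposition 1, there is a fixed $\Lambda$ such that $\|x(i)\|,\|p(i)\|\le\Lambda$. Moreover, for all $z\in S$,
$$L(z)\ge L(z(i))+\langle p(i),E_0z-x(i)\rangle-\langle p(i+1),E_1z-x(i+1)\rangle+s\|z-z(i)\|^2.\tag{4}$$

Call an *arc* any triple of sequences $(z,x,p)$ of horizon $N\ge4$ satisfying these bounds and (4), with $z(i)\in S$, $x(i)=E_0z(i)$ and $x(i+1)=E_1z(i)$. The zero sequences form an arc of every horizon. Write $T=\lfloor N/4\rfloor$.

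For an arc, set
$$e(i)=\langle p(i),x(i)\rangle,\qquad H(i)=e(i)-e(i+1)-L(z(i)).$$
Taking $z=0$ in (4) and using $L\ge0$ on $S$, we obtain
$$s\|z(i)\|^2\le H(i)\le e(i)-e(i+1).\tag{5}$$
Since $|e(i)e(i+1)|\lesssim\|z(i)\|^2$, Lemma 3 gives
$$\sum_{l=i}^{N-T-1}H(l)\lesssim\frac1i\qquad(1\le i\le T).\tag{6}$$
In particular, $\sum_{l=T}^{N-T-1}\|z(l)\|\lesssim1$ by Cauchy–Schwarz.

The reversed sequences $z(N-1-i)$, $x(N-i)$, $-p(N-i)$ form an arc with $E_0$ and $E_1$ exchanged. We use only the linearity of these two maps. It therefore suffices to estimate the first $T$ terms of an arc.

*Step 2: an approximate subgradient inequality.* For $i<T$, let $w(i)=\sum_{l=i}^{T-1}H(l)$. Consider a second arc, denoted by primes, and put $T_*=\min\{T,T'\}$. We claim that, for a constant $M$ common to all arcs,
$$w'(j)\ge w(i)+\langle x(i),p'(j)-p(i)\rangle-\frac M{T_*}\qquad(i<T,\ j<T').\tag{7}$$

Set $b(l)=\langle p'(j+l)-p(i+l),x(i+l)\rangle$. Apply (4) for the second arc at time $j+l$ with $z=z(i+l)$. This gives
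$$H'(j+l)\ge H(i+l)+b(l)-b(l+1)\qquad(0\le l<2T_*).$$
By (5) and (6), $\sum_{h=T_*}^{2T_*-1}\|z(i+h)\|^2\lesssim1/T_*$. So some $h$ in this range has $\|z(i+h)\|\lesssim1/T_*$, and hence $|b(h)|\lesssim1/T_*$. By (6) again,
$$\sum_{l<h}H'(j+l)\le w'(j)+O(1/T_*),\qquad\sum_{l<h}H(i+l)\ge w(i)-O(1/T_*).$$
Summing over $l<h$ proves (7). Enlarge $M$ so that $M\ge2\Lambda^2$. Then $w\le M$ on every arc by (5).

*Step 3: nested sets of costates.* Let $\Gamma_k$ be the closed convex hull of all points $p(i)$, taken over all arcs with $T\ge2^k$ and all $i<T$ with $w(i)\le M2^{-k}$. These sets are nested, compact and contain $0$. Let $(d_k)\in\Omega_n$ be given by Lemma 4.

Fix an arc. For $k\ge0$ with $2^{k+3}\le T$, define
$$I_k=\{i<T:\ M2^{-k-1}<w(i)\le M2^{-k}\}.$$
If $i\in I_k$, then $p(i)\in\Gamma_k$. By (7),
$$\langle x(i),p(i)-q\rangle\ge M\big(2^{-k-1}-2\cdot2^{-k-3}\big)=M2^{-k-2}$$
for every generator $q$ of $\Gamma_{k+3}$, and hence for every $q\in\Gamma_{k+3}$. Taking $q$ nearest to $p(i)$ gives
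$$1\lesssim2^k(d_k+d_{k+1}+d_{k+2})\|z(i)\|.$$
Multiply by $\|z(i)\|$ and sum over $I_k$. Since $s\sum_{i\in I_k}\|z(i)\|^2\le M2^{-k}$ by (5), we get
$$\sum_{i\in I_k}\|z(i)\|\lesssim d_k+d_{k+1}+d_{k+2}.$$

The remaining indices $i<T$ satisfy $w(i)\le8M/T$. By (5) and Cauchy–Schwarz, they contribute $O(1)$. Therefore $\sum_{i<T}\|z(i)\|\lesssim1+\Sigma_N(d)$.

Add the corresponding estimate for reversed arcs. The additive constants and the horizons $N<4$ are absorbed into $\omega_0$. ∎

**Remark 6.** Inequality (6) is an interior decay estimate of the kind studied in [10]. On its own it allows a contribution of order one from each dyadic time block, and so gives $D_N=O(\log N)$. Step 3 improves on this by making the different scales share a finite volume in costate space.

### B. Sharpness

**Theorem 7.** *Let $n\ge2$ and $\omega\in\Omega_n$. With control $(u,v)\in\mathbb R^n\times\mathbb R$, consider*
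$$x(i+1)=u(i),\qquad\ell(x,u,v)=\|x\|^2+\|u\|^2+(v+1)^2.$$
*There are a compact convex set $S$ and a state $x_0$ such that Assumption 1 holds with $X_{\rm tp}=\{x_0\}$, the optimal steady state is $0\in\partial S$, and*
$$D_N\ge\sum_{i=0}^{N-1}\big(x_N^*(i,x_0)\big)_n\ge\Sigma_N(\omega)\quad\text{for all large }N.$$

Thus the growth already appears in the total of a single state coordinate.

We construct the costate first. It sweeps repeatedly over a piece of a paraboloid and sinks slightly after each sweep. In the next lemma, $y$ is its horizontal position and $h$ is its depth.

**Lemma 8.** *Let $n\ge2$, and let $\omega\in\Omega_n$ be positive and nonincreasing with $\omega_0\le1/4$. There is $J\ge10$ with the following property. For every $\eta>0$ there are bounded smooth functions $y:[0,\infty)\to\mathbb R^{n-1}$ and $h:[0,\infty)\to\mathbb R$ such that $h'\ge0$, the function $\mu:=\|y'\|^2+h'$ takes values in $(0,1]$, and:*

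*(i) $\|y''\|+\|y'''\|\le\eta\sqrt\mu$ and $|h''|+|h'''|\le\eta\mu$;*

*(ii) $\|y(\sigma)-y(\tau)\|^2+h(\sigma)-h(\tau)\ge100\mu(\tau)$ whenever $\sigma\ge\tau+J$;*

*(iii) $\mu(\sigma)\ge c\,\omega_{\lfloor\sigma\rfloor}$ for some $c=c(\eta)>0$.*

*Proof.* We define continuous functions $Y_0,Z_0$ that are affine on each *step* $[k,k+1]$. The steps are grouped into sweeps.

In a sweep of mesh $1/q$, the function $Y_0$ visits each point of the grid $\{0,1/q,\dots,1\}^{n-1}$ exactly once, crossing one edge per step, while $Z_0$ is constant. We use the usual back-and-forth path, which leads from any given corner to a corner. The sweep ends with a one-step *pause*, during which $Y_0$ is constant and $Z_0$ increases by $q^{-2}$. The sweep thus has $(q+1)^{n-1}$ steps, and for each of them we put $\alpha_k=1/q$.

Start with $q=2$. When a new sweep begins at step $k$, double $q$ if $\omega_k\le(2q)^{-2}$, and otherwise keep it. Then $\alpha_k^2\ge\omega_k$ for all $k$.

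The function $Z_0$ is bounded. Indeed, the sweeps followed by a doubling contribute at most $\sum_j4^{-j}$. On any other sweep, $\omega_k>(2q)^{-2}$ at every step, so
$$q^{-2}\le2^{n+1}\sum_{k\text{ in the sweep}}\omega_k^{(n+1)/2}.$$

Extend $Y_0,Z_0$ affinely to negative arguments. Convolve them with a fixed smooth probability density supported in $[-1/400,1/400]$, and call the results $Y,Z$.

Fix $\theta\ge0$ and put $\alpha=\alpha_{\lfloor\theta\rfloor}$. Consecutive meshes differ by a factor of at most two, and consecutive edges in a sweep have equal or orthogonal directions. Hence every convex combination $(Y_*,Z_*)$ of the slopes on step $\lfloor\theta\rfloor$ and on one neighbouring step satisfies $\|Y_*\|^2+Z_*\asymp\alpha^2$. In particular, at $\theta$,
$$\|Y'\|^2+Z'\asymp\alpha^2,\qquad\|Y''\|+\|Y'''\|\lesssim\alpha,\qquad|Z''|+|Z'''|\lesssim\alpha^2.\tag{8}$$

We claim that, for some fixed $c_0>0$ and all $\theta'\ge\theta$,
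$$\frac{\|Y(\theta')-Y(\theta)\|}\alpha+\frac{Z(\theta')-Z(\theta)}{\alpha^2}\ge c_0\min\{\theta'-\theta,1\}.\tag{9}$$
If $\theta'-\theta\le1/2$, the increment of $(Y,Z)$ is $\theta'-\theta$ times a convex combination as above, and (9) follows.

Let $\theta'-\theta>1/2$, and consider first $Y_0,Z_0$.

- Suppose pauses occupy length at least $1/4$ in $[\theta,\theta']$. Then so do the pauses of the current and the next sweep together, and $Z_0$ increases by at least $\alpha^2/16$.
- Otherwise, remove the pieces of pauses at the two ends. What remains is an interval of length at least $1/4$ on one self-avoiding grid path of mesh at least $\alpha/2$. So $\|Y_0(\theta')-Y_0(\theta)\|\ge\alpha/(8\sqrt2)\ge\alpha/16$.

In both cases the left side of (9), computed for $Y_0,Z_0$, is at least $1/16$. Smoothing changes it by at most $12/400<1/32$. This proves (9).

Finally, set $y(\sigma)=Y(\sigma/R)$ and $h(\sigma)=Z(\sigma/R)/R$, with $R\ge J$. By (8), $\mu(\tau)\asymp\alpha^2/R^2$ uniformly in $R$, where $\alpha=\alpha_{\lfloor\tau/R\rfloor}$. By (9), the left side of (ii) is at least
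$$\min\{c_0^2J^2/4,\ c_0J/2\}\,\alpha^2/R^2.$$
Thus (ii) holds for a large $J$ independent of $R$. Taking $R$ large then gives (i) and $\mu\le1$. Property (iii) follows from $\alpha_k^2\ge\omega_k$ and the monotonicity of $\omega$. ∎

From now on let $\eta\le1/6$. By (i), $|\mu'|\le3\eta\mu\le\mu/2$. Hence
$$t(\sigma)=\int_0^\sigma\mu(a)e^a\,da$$
is a bijection of $[0,\infty)$. With $\sigma=\sigma(t)$ its inverse, define
$$r(t)=e^{-\sigma},\qquad\bar x(t)=e^{-\sigma}\big(y(\sigma)-y'(\sigma),\,1\big),\qquad\bar\lambda(t)=\big(y(\sigma),\,-\tfrac12\|y(\sigma)\|^2-h(\sigma)\big).$$
Dots denote derivatives in $t$.

**Lemma 9.** *If $\eta$ is small enough, then for all $t,t'\ge0$,*
$$\Phi(t',t):=\langle\dot{\bar\lambda}(t'),\bar x(t)-\bar x(t')\rangle+\langle\dot{\bar x}(t),\bar\lambda(t')-\bar\lambda(t)\rangle\ge\tfrac12\big(r(t)-r(t')\big)^2.$$

*Proof.* Put $\tau=\sigma(t)$, $\sigma=\sigma(t')$, $\delta=\sigma-\tau$ and $\Delta=y(\sigma)-y(\tau)$. Subscripts denote evaluation. Since $\dot\sigma=e^{-\sigma}/\mu$, differentiation gives $\Phi=e^{-2\tau}G$, where
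$$G=\frac{\frac12\|\Delta\|^2+\langle2y'_\tau-y''_\tau,\Delta\rangle+h_\sigma-h_\tau}{\mu_\tau}-e^{-\delta}\,\frac{\langle\Delta+y'_\tau,y'_\sigma\rangle+h'_\sigma}{\mu_\sigma}+e^{-2\delta}.$$
Fix $\tau$ and regard $G$ as a function of $\delta$. We must show that $G\ge\frac12(1-e^{-\delta})^2$.

*Case $|\delta|\le J$.* By its definition, $\Phi$ and its derivative in $t'$ vanish at $t'=t$. So $G(0)=G'(0)=0$.

Replacing $y,h$ by their first-order Taylor polynomials at $\tau$ turns $G$ into
$$G_0(\delta)=\delta-e^{-\delta}+e^{-2\delta}+\frac{\|y'_\tau\|^2}{\mu_\tau}\Big(\frac{\delta^2}2+\delta(1-e^{-\delta})\Big).$$
We have $G_0(0)=G_0'(0)=0$. Also $G_0\ge(1-e^{-\delta})^2$, because $\delta\ge1-e^{-\delta}$ and the last bracket is nonnegative.

The expression $G$ is unchanged by the scaling $(y,h)\mapsto(y/\sqrt{\mu_\tau},\,h/\mu_\tau)$. After this scaling, (i) shows that $y,h$ differ from their Taylor polynomials by $O_J(\eta)$ in $C^3$ on the range considered, and $\mu\ge e^{-J/2}$ there. Since $G''$ involves at most three derivatives of $y$ and $h$, we get $G''-G_0''=O_J(\eta)$. Thus $|G-G_0|\le O_J(\eta)\,\delta^2$, which is at most $\frac12(1-e^{-\delta})^2$ for small $\eta$.

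For the other two cases, put $D=\|\Delta\|/\sqrt{\mu_\tau}$ and $b=(h_\sigma-h_\tau)/\mu_\tau$. Since $\mu_\tau/\mu_\sigma\le e^{|\delta|/2}$,
$$G\ge\tfrac12D^2-3D+b-e^{-\delta}\big((D+1)e^{|\delta|/4}+1\big)+e^{-2\delta}.$$

*Case $\delta\ge J$.* Here $b\ge0$, and $D^2+b\ge100$ by (ii). So
$$G\ge\tfrac12D^2-4D-2+b\ge\tfrac14(D^2+b)-18\ge7.$$

*Case $\delta\le-J$.* Put $E=e^{|\delta|}$. Then $D\le|\delta|E^{1/4}$ and $|b|\le|\delta|E^{1/2}$. Since $|\delta|\ge10$,
$$G\ge E^2-(5|\delta|+2)E^{3/2}\ge\tfrac12E^2\ge\tfrac12(1-E)^2.\qquad∎$$

*Proof of Theorem 7.* It suffices to treat sequences as in Lemma 8 and to obtain a lower bound $c\,\Sigma_N(\omega)-O(1)$ with $c>0$. Indeed, for a general $\omega$, since $n\ge2$ we can choose a positive $\tilde\omega\in\Omega_n$ with $\tilde\omega_k/(\omega_k+\frac1{k+1})\to\infty$. Then $\Sigma_N(\tilde\omega)/(1+\Sigma_N(\omega))\to\infty$. Nonincreasing rearrangement can only increase the partial sums of $\tilde\omega$, and a constant factor makes its first term at most $1/4$.

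*Step 1: sampling the curves.* We have $\dot\sigma\le e^{-\sigma/2}/\mu(0)$. The definitions then give
$$\|\bar\lambda\|\lesssim1,\qquad\dot{\bar\lambda}(t)\to0,\qquad\|\bar x\|\lesssim r\to0,\qquad\|\dot{\bar x}\|\lesssim|\dot r|.$$
Moreover, $|\dot r|=e^{-2\sigma}/\mu$ has a bounded logarithmic derivative. Hence $|r(i+a)-r(j+a)|\asymp|r(i)-r(j)|$, uniformly in $a\in[0,1]$.

For integers $i\ge0$, put
$$\zeta_i=(\bar x(i),\bar x(i+1)),\qquad\pi_i=(\bar\lambda(i),-\bar\lambda(i+1)),\qquad f_i=-\int_i^{i+1}\langle\bar\lambda,\dot{\bar x}\rangle\,dt.$$
Then $\zeta_i\to0$ and $f_i\to0$. Integrating the derivative of $a\mapsto\langle\bar\lambda(j+a),\bar x(i+a)-\bar x(j+a)\rangle$ and using Lemma 9, we find
$$f_i-f_j-\langle\pi_j,\zeta_i-\zeta_j\rangle=\int_0^1\Phi(j+a,i+a)\,da\ge c_1\|\zeta_i-\zeta_j\|^2\tag{10}$$
for all $i,j$ and some $c_1>0$.

Multiply $\bar x$ by $\varepsilon$ and $\bar\lambda$ by $2\varepsilon/c_1$, keeping the notation. The inequality between the outer terms of (10) then holds with $2$ in place of $c_1$. Set $k_i=f_i-\|\zeta_i\|^2$ and $\gamma_i=\pi_i-2\zeta_i$, so that
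$$k_i-k_j\ge\langle\gamma_j,\zeta_i-\zeta_j\rangle+\|\zeta_i-\zeta_j\|^2.\tag{11}$$
Fix $\varepsilon>0$ so small that $\|\bar x\|<1$, $|k_i|\le3/4$ and $\|\gamma_i\|\le1$.

*Step 2: the constraint set.* Let $v_i=\sqrt{1+k_i}-1\ge-1/2$. Using (11) in both directions gives
$$|v_i-v_j|\le|k_i-k_j|\le\|\zeta_i-\zeta_j\|.$$
Since $k_i-k_j=2(1+v_j)(v_i-v_j)+(v_i-v_j)^2$, inequality (11) yields
$$2(1+v_j)(v_i-v_j)\ge\langle\gamma_j,\zeta_i-\zeta_j\rangle.$$
Therefore the convex $1$-Lipschitz function
$$g(\zeta)=\sup_j\Big\{v_j+\frac{\langle\gamma_j,\zeta-\zeta_j\rangle}{2(1+v_j)}\Big\}$$
satisfies $g(\zeta_i)=v_i$, and $g(0)=0$ by continuity. Define
$$S=\{(x,u,v):\ \|x\|\le1,\ \|u\|\le1,\ x_n\ge0,\ g(x,u)\le v\le2\},\qquad x_0=\bar x(0).$$

We check Assumption 1. Part (a) holds because $A=0$. The point $(x_0,x_0,3/2)$ is an interior steady state. The control $(u,v)=(0,2)$ shows that $X_b$ is the half-ball $X$, and $x_0$ is interior to it.

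The points $\bar z(i)=(\zeta_i,v_i)$ form an admissible pair starting from $x_0$. By the definition of $g$, every $z=(\zeta,v)\in S$ satisfies
$$\langle\nabla\ell(\bar z(i)),z-\bar z(i)\rangle=2\langle\zeta_i,\zeta-\zeta_i\rangle+2(1+v_i)(v-v_i)\ge\langle\pi_i,\zeta-\zeta_i\rangle.\tag{12}$$
This is (2) with the costate $\bar\lambda$. If $z$ is a steady state, then $\zeta=(x,x)$ and the right side tends to zero as $i\to\infty$. Thus $\langle\nabla\ell(0),z\rangle\ge0$, and the boundary point $0$ is the optimal steady state.

*Step 3: finite horizons.* Let $z(\cdot)$ be the optimal pair of horizon $N$, with the costate $\lambda$ of Lemma 2. Set
$$e(i)=\langle\lambda(i)-\bar\lambda(i),x(i)-\bar x(i)\rangle.$$
Add (2) tested at $\bar z(i)$ to (12) tested at $z(i)$. This gives
$$e(i)-e(i+1)\ge2\|z(i)-\bar z(i)\|^2\gtrsim|e(i)e(i+1)|.$$
Let $T=\lfloor N/2\rfloor$. Since $e(0)=0$, Lemma 3 gives $\sum_{i<T}\|z(i)-\bar z(i)\|^2\lesssim1/N$. Hence $\sum_{i<T}\|z(i)-\bar z(i)\|\lesssim1$. As $x_n\ge0$ on $S$, it follows that
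$$\sum_{i<N}x_n(i)\ge\varepsilon\sum_{i<T}r(i)-O(1).$$
Finally, $r$ is decreasing, and $\sigma(T)\ge\ln T$ because $\mu\le1$. For large $N$, Lemma 8(iii) and the monotonicity of $\omega$ give
$$\sum_{i<T}r(i)\ge\int_0^Tr\,dt=\int_0^{\sigma(T)}\mu\,d\sigma\gtrsim\Sigma_N(\omega).\qquad∎$$

**Corollary 10.** *Among problems satisfying Assumption 1, the following hold.*

*(a) If $n=1$, then $D_N$ is bounded.*

*(b) If $n\ge2$, then $D_N=o\big((\log N)^{(n-1)/(n+1)}\big)$.*

*(c) For every $n\ge2$ and every positive sequence $\varepsilon_N\to0$, some problem has $D_N\ge\varepsilon_N(\log N)^{(n-1)/(n+1)}$ for infinitely many $N$.*

*(d) For every $n\ge2$, some problem has $D_N\ge(\log N)^{(n-1)/(n+1)}/\log\log N$ for all large $N$.*

*Proof.* Part (a) is Theorem 5 for $n=1$. For (b), apply Hölder's inequality to $\sum_{k_0\le k\le\log_2N}\omega_k$, and let first $N$ and then $k_0$ tend to infinity.

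For (c), choose $N_j\uparrow\infty$ with $\varepsilon_{N_j}\le2^{-j}$, and put $m_j=\lfloor\log_2N_j\rfloor+1$. The sequence
$$\omega=\sum_j2^{-j}m_j^{-2/(n+1)}\mathbf 1_{[0,m_j)}$$
lies in $\Omega_n$ by Minkowski's inequality, and $\Sigma_{N_j}(\omega)\ge2^{-j}m_j^{(n-1)/(n+1)}$. Now apply Theorem 7.

For (d), apply Theorem 7 to a large multiple of $(k+2)^{-2/(n+1)}/\log(k+2)$. ∎

**Remark 11.** Theorem 7 uses $n+1$ controls and a mixed constraint defined by infinitely many affine inequalities. We do not know whether $D_N$ can be unbounded under Assumption 1 when $S$ is polyhedral. Nor do we know whether Theorem 5 holds under only the KKT conditions and the exponential stabilizability hypothesis of [1] in place of (b) and (c).

Two scalar examples show that neither (b) nor the interiority in (c) can simply be omitted.

**Example 12.** Let $x^+=x-u$, with control $(u,v)\in\mathbb R^2$, and take
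$$\ell=x^2+u^2+(v-1)^2,\qquad S=\{0\le x\le1,\ v^2\le u\le1\},\qquad x_0=\tfrac12.$$
Parts (a) and (c) hold, with $X_b=[0,1]$. Every steady state has $u=v=0$, so (b) fails and $z_e=0$.

For $N\ge9$, put $a=(N-1)^{-1/3}$. Move to $x=a$ in one step with $v=0$, and then use $u=a^4$ and $v=a^2$. This pair is admissible. It has $\ell-1\le1/2$ at the first step and $\ell-1\le-a^2/2$ afterwards. Since $\ell-1\ge-2|v|$ everywhere, comparison with the optimal pair gives
$$D_N\ge\tfrac14\big((N-1)^{1/3}-1\big).$$

**Example 13.** Let $x^+=2x+u$, $\ell=x^2+u^2$ and $S=[-1,1]^2$. Parts (a) and (b) hold, $z_e=0$ and $X_b=[-1,1]$. From the boundary point $x_0=1$, the only admissible pair is $(x,u)\equiv(1,-1)$. Hence $D_N=\sqrt2\,N$.
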